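\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\U{\mathcal{U}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Low-Rank Matrix Completion \\ with Non-Vanishing Pl\"ucker Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Algebraic uniqueness theorems for low-rank matrix completion hold outside an unspecified set of exceptional matrices. We ask when it is enough to assume that no Pl\"ucker coordinate of the row space or the column space is zero. For minimal rank-$r$ patterns with $r+1$ entries per column we give a complete answer: this is enough exactly when the pattern can be filled in one minor at a time. For random patterns with $m$ rows and $\ell$ entries per column we find a jump at $\ell=2r$, which generic matrices do not exhibit. If $r<\ell<2r$, the number of columns needed has order $m^r$. If $\ell\ge 2r$, it is about $(m\log m)/\ell$, and the guarantee holds as soon as every row has been observed $r$ times.
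\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Generic Completability}
In Low-Rank Matrix Completion (LRMC) an $m\times n$ matrix $X$ of rank $r$ is to be recovered from its entries on a pattern $\Omega\subset[m]\times[n]$. Tsakiris \cite{T1} built large families of patterns for which this is possible out of \emph{supports of linkage matching fields} (SLMF's) \cite{SZ}. A concatenation of $r$ SLMF's leaves finitely many completions. It leaves only one if the $r$ SLMF's are equal, or if a further SLMF is appended.

These statements concern a generic $X$. The polynomial equations that $X$ has to avoid depend on $\Omega$ and are not described in \cite{T1}. So the theorems cannot be invoked for a given structured class of matrices, such as those with Vandermonde factors.

\subsection{An Explicit Substitute for Genericity}
The Pl\"ucker formulation of \cite{T1} suggests an explicit hypothesis: no Pl\"ucker coordinate of the column space or of the row space of $X$ vanishes. We call such an $X$ \emph{non-degenerate}. The hypothesis does not depend on $\Omega$ and puts no bound on coherence. Our question is:
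\begin{quote}
\emph{Which patterns determine every non-degenerate matrix? In particular, which concatenations of SLMF's do, and how many random columns does it take?}
\end{quote}

\subsection{Related Work}
Generic finite and unique completability are studied in \cite{KT,KTT,PBN,T1,T2,NT}. The random model with $\ell$ entries per column is that of \cite{PBN}, where $\ell$ is of order $\max\{r,\log m\}$ and $X$ is generic. Sharp sampling thresholds for generic frameworks and generic tensors are proved in \cite{LNPR,HT}. Guarantees for nuclear norm minimization, including the recent \cite{Har}, assume incoherence. Bhojanapalli \& Jain \cite{BJ} showed that a single expander pattern recovers all matrices that obey a strong incoherence condition. Closest in spirit to our question is the work of Montgomery, Nenadov, Portier \& Szab\'o \cite{MNPS}. They proved that a random graph reconstructs \emph{every} set of distinct points on a line as soon as it reconstructs a generic one. We will see that in LRMC the analogous statement is true or false according to the number of entries per column.

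\subsection{Paper Contributions}
For every rank $r\ge2$ we obtain:
\begin{enumerate}
\item A characterization of the SLMF's whose chart of the Grassmannian contains all non-degenerate subspaces (Theorem \ref{thm:SLMF}).
\item A characterization, checkable in polynomial time, of the minimal patterns with $r+1$ entries per column that determine all non-degenerate matrices (Theorem \ref{thm:minimal}).
\item An obstruction that applies to any number of columns (Theorem \ref{thm:block}).
\item The threshold for random patterns, for every fixed number $\ell>r$ of entries per column (Theorem \ref{thm:random}).
\end{enumerate}
The results are stated in \S\ref{sec:main} and the tools are collected in \S\ref{sec:prelim}. In \S\ref{sec:incidence} we translate failure of uniqueness into point-hyperplane incidences. We credit related ideas in \S\ref{sec:lit} and give the proofs in \S\ref{sec:proofs}.

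\section{Main Results}\label{sec:main}

\subsection{Notation}
Throughout, $r\ge2$, $m>r$, $n\ge r$ and $k=m-r$. The rows observed in column $j$ form the \emph{support} $\omega_j\subset[m]$. We write $\pi_I$ for the projection onto the coordinates in $I$, and $U_I$ for the submatrix of $U$ with rows in $I$. Orthogonality refers to the standard bilinear form.

A matrix with $r$ columns, or the subspace that they span, is \emph{non-degenerate} if any $r$ of its rows are independent (compare \cite{PBN}). A rank-$r$ matrix $X=UQ^\top$ is non-degenerate if $U$ and $Q$ are. Equivalently, all $r\times r$ minors of $X$ are non-zero. The rows of $U$ and $Q$ are denoted $u_i$ and $q_j$.

\begin{definition}
A pattern $\Omega$ is \emph{universal} if every non-degenerate complex $X$ is the only complex matrix of rank at most $r$ that agrees with $X$ on $\Omega$. It is \emph{ambiguous} if two distinct non-degenerate real matrices of rank $r$ agree on $\Omega$.
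\end{definition}

Our positive results give universality and our negative results give ambiguity. Hence they hold over both $\RR$ and $\CC$, and whether or not competing completions are required to be non-degenerate.

\subsection{Gluable SLMF's}
An $(r,m)$-SLMF is a family $\Phi=(\varphi_1,\dots,\varphi_k)$ of $(r+1)$-subsets of $[m]$ such that
\begin{equation}\label{eq:Hall}
\# I(T)\ge \#T+r,\quad\text{where } I(T)=\textstyle\bigcup_{j\in T}\varphi_j,
\end{equation}
for all non-empty $T\subset[k]$. We call $T$ \emph{tight} if equality holds.

Let $\V$ be non-degenerate with basis matrix $U$. For $\varphi=\{i_0<\dots<i_r\}$, let $p_\varphi(U)$ be the vector supported on $\varphi$ with entry $(-1)^a\det U_{\varphi\setminus\{i_a\}}$ at $i_a$. It lies in $\V^\perp$ and is the normal of the hyperplane $\pi_\varphi(\V)$. For an SLMF and a generic $\V$, the $p_{\varphi_j}(U)$ form a basis of $\V^\perp$ \cite{SZ,T1}. The set of $\V$ where this holds is the chart of $\Phi$.

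Gluing is used in \cite{T1} as a device for designing patterns. It turns out to decide our question for SLMF's.

\begin{definition}
To \emph{glue} two sets that share at least $r$ elements is to replace them by their union. A family of sets is \emph{gluable} if some sequence of gluings reduces it to one set.
\end{definition}

\begin{thm}\label{thm:SLMF}
Let $\Phi$ be an $(r,m)$-SLMF. If $\Phi$ is gluable, then the $p_{\varphi_j}(U)$ are independent for every non-degenerate complex $U$. Otherwise they are dependent for some non-degenerate real $U$.
\end{thm}

\begin{ex}\label{ex:trend}
The $(2,6)$-SLMF $\Phi=(123,145,246,356)$ admits no gluing. Let $\V$ be spanned by $\mathbf 1=(1,\dots,1)$ and $t=(1,2,\dots,6)$. It is non-degenerate. The vector $x=(0,0,0,3,4,6)$ is not in $\V$, but it is an affine function of $t$ on each of the four triples. So for small $\varepsilon$ the plane $\spn(\mathbf 1,t+\varepsilon x)$ has the same four projections as $\V$.

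The pattern $[\Phi\ \Phi]$ is generically uniquely completable by \cite[Theorem 2]{T1}. Yet every rank-$2$ matrix whose columns are arithmetic progressions has infinitely many completions from it.
\end{ex}

\subsection{Minimal Patterns}
If all but one of the positions of an $(r+1)\times(r+1)$ submatrix are filled, we may fill the last one. We call $\Omega$ \emph{completable by minors} if repeating this step fills the whole matrix. This is the closure operation of \cite{KT}.

\begin{thm}\label{thm:minimal}
Let $\Omega$ have $r(m-r)$ columns, each with $r+1$ entries. If $\Omega$ is completable by minors, then it is universal. Otherwise it is ambiguous. In particular, $r$ copies of an SLMF $\Phi$ form a universal pattern if and only if $\Phi$ is gluable.
\end{thm}

The theorem covers every concatenation of $r$ SLMF's. Its content is the negative direction: for these patterns, the most elementary algorithm is the only possible reason for universality. For fixed $r$ the criterion is checked by running that algorithm.

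\begin{ex}
The $r$ SLMF's need not be equal. Take $\Phi_1=(123,345,234)$ and $\Phi_2=(123,345,135)$. The two columns on $123$ and the two on $345$ let us fill the remaining two columns entirely, and then everything else. So $[\Phi_1\ \Phi_2]$ is universal at rank $2$.
\end{ex}

\subsection{Fewer than $2r$ Entries per Column}
Adding more columns need not remove ambiguity.

\begin{thm}\label{thm:block}
Let $m\ge2r$. Suppose that for $1\le s\le r$, any $s$ columns of $\Omega$ have at most $2r-s$ observed rows in common. Then $\Omega$ is ambiguous.
\end{thm}

\begin{ex}
Let $m\ge 2r$, and use every $(r+1)$-subset of $[m]$ as the support of exactly $r-1$ columns. This pattern has $(r-1)\binom m{r+1}$ columns and is ambiguous. By Theorem \ref{thm:minimal}, $r(m-r)$ well-chosen columns of the same size are universal.
\end{ex}

\subsection{Random Patterns}
Fix $r\ge2$ and $\ell\ge r+1$. Let $\omega_1,\omega_2,\dots$ be independent uniformly random $\ell$-subsets of $[m]$, and let $\Omega_n$ be the pattern formed by the first $n$. Let $\tau$ be the least $n$ such that every row of $\Omega_n$ has at least $r$ entries. For $n<\tau$ the pattern is ambiguous, because some $u_i$ can be perturbed without changing the data. We write w.h.p.\ for ``with probability tending to $1$ as $m\to\infty$''.

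\begin{thm}\label{thm:random}
\emph{(a)} Let $\ell\le 2r-1$. If $n=o(m^r)$, then $\Omega_n$ is ambiguous w.h.p. There is a constant $C=C(r)$ such that if $n\ge Cm^r$, then $\Omega_n$ is universal w.h.p.

\emph{(b)} Let $\ell\ge2r$. Then w.h.p.\ $\Omega_\tau$ is universal, and $\tau=(1+o(1))(m\log m)/\ell$.
\end{thm}

At rank $5$, for example, nine entries per column require on the order of $m^5$ columns, as do six. Ten entries per column require about $(m\log m)/10$.

\begin{remark}\label{rem:generic}
Generic matrices show no jump. For every $\ell\ge r+1$, w.h.p.\ $(r+1)\lceil m\log m\rceil$ columns split into $r+1$ parts that each induce an SLMF (see the end of \S\ref{sec:proofs}). They are then generically uniquely completable by \cite[Theorem 3]{T1}.
\end{remark}

\begin{remark}
W.h.p.\ no two columns of $\Omega_\tau$ share three rows. So the universal patterns of part (b) do not allow even one entry to be filled by a minor, and Theorem \ref{thm:minimal} does not extend to all patterns. We do not know whether it extends to all patterns with $r(m+n-r)$ entries.
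\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Quoted results}

\begin{fact}[Frobenius; see {\cite[Ch.~9]{BR}}]\label{f:frob}
Let the entries of a square matrix of size at least $2$ be zeros and distinct variables. Suppose that every proper non-empty set of $c$ columns has variables in more than $c$ rows. Then the determinant is an irreducible polynomial over $\CC$.
\end{fact}

\begin{fact}[Rado; see \cite{Lov}]\label{f:rado}
Let $L_a$, $a\in A$, be finitely many subspaces of a real vector space. Generic vectors chosen one from each $L_a$ span a space of dimension
$\min_{S\subset A}\big(\dim\sum_{a\in S}L_a+\#(A\setminus S)\big)$.
\end{fact}

\begin{fact}[Edmonds \& Fulkerson \cite{EF}]\label{f:union}
Consider matroids on $E$ with rank functions $\rho_1,\dots,\rho_r$. Then $E$ can be partitioned into $r$ sets, the $\nu$th independent in the $\nu$th matroid, if and only if $\#Y\le\sum_\nu\rho_\nu(Y)$ for all $Y\subset E$.
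\end{fact}

\begin{fact}[\cite{RBG,BEHW}]\label{f:net}
Let $S_\theta$, $\theta\in\CC^d$, be subsets of a finite set. Suppose that each element has $K$ polynomials of degree at most $K$ attached to it, and that its membership in $S_\theta$ depends only on which of these vanish at $\theta$. For each $\varepsilon>0$ there is a $C_0=C_0(K,\varepsilon)$ such that, with probability at least $1-e^{-d}$, a sample of $C_0d$ independent uniform elements meets every $S_\theta$ of density at least $\varepsilon$.
\end{fact}

Fact \ref{f:net} combines two theorems. By the zero-pattern bound of \cite{RBG}, a shattered set of size $h$ satisfies $2^h\le\binom{hK^2+d}{d}$. So the VC-dimension is $O_K(d)$, and the $\varepsilon$-net theorem \cite{BEHW} applies.

\subsection{Two elementary lemmas}

\begin{lem}\label{lem:real}
Let $F=\alpha x+\beta$ be a real polynomial, irreducible over $\RR$, where $\alpha\ne0$ and $\beta$ do not involve the variable $x$. If $F$ does not divide the real polynomial $G$, then there is a real point with $F=0$ and $\alpha G\neq0$.
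\end{lem}
\begin{proof}
Division in $x$ gives $\alpha^eG=FG_1+G_0$ with $G_0$ free of $x$. Since $F$ divides neither $\alpha$ nor $G$, we have $G_0\ne0$. Choose the other variables so that $\alpha G_0\neq0$, and put $x=-\beta/\alpha$.
\end{proof}

For a subspace $\V$, let $\W_I$ be the space of vectors in $\V^\perp$ that are supported in $I$. If $\V$ is non-degenerate and $\#I\ge r$, then $\dim\W_I=\#I-r$. The next lemma is known \cite{SZ,T2}.

\begin{lem}\label{lem:Hall}
A family of $(r+1)$-sets $\varphi_j$, of any length, satisfies \eqref{eq:Hall} if and only if the $p_{\varphi_j}(U)$ are independent for some non-degenerate $U$.
\end{lem}
\begin{proof}
Independence gives $\#T\le\dim\W_{I(T)}$, which is \eqref{eq:Hall}. Conversely, take generic columns with supports $\varphi_j$, and append full generic columns to get an $m\times k$ matrix. By \eqref{eq:Hall} and Hall's theorem all its maximal minors are non-zero. So its column space is $\V^\perp$ for a non-degenerate $\V$, and the original columns are multiples of the $p_{\varphi_j}$.
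\end{proof}

\section{Ambiguity via Incidences}\label{sec:incidence}

The difference of two completions has rank at most $2r$. This suggests viewing rows as points and columns as hyperplanes in a $2r$-dimensional space.

\begin{prp}\label{prp:incidence}
Let $z_1,\dots,z_m,h_1,\dots,h_n\in\RR^{2r}$. Suppose that any $r$ of the $z_i$ are independent, and so are any $r$ of the $h_j$. If $z_i^\top h_j=0$ for all $(i,j)\in\Omega$ but not for all $(i,j)$, then $\Omega$ is ambiguous.
\end{prp}

We produce such configurations in two ways. The first is used for Theorem \ref{thm:minimal}.

\begin{prp}\label{prp:tangent}
Suppose that $\#\omega_j=r+1$ for all $j$. Let $U,Q$ be real and non-degenerate, and let $\V$ be the column space of $U$. If the vectors $p_{\omega_j}(U)\otimes q_j$ do not span $\V^\perp\otimes\RR^r$, then $\Omega$ is ambiguous.
\end{prp}

The second lets us impose linear relations on the points in advance. This is what allows us to handle random patterns in which many sets of columns violate the hypothesis of Theorem \ref{thm:block}.

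\begin{prp}\label{prp:quotient}
Let $e_1,\dots,e_m$ span a real vector space $H$ of dimension at least $2r$, and let any $r$ of them be independent. Put $P_j=\spn(e_i:i\in\omega_j)$. If
\begin{equation}\label{eq:cap}
\dim\bigcap_{j\in T}P_j\le 2r-\#T\quad\text{whenever }1\le\#T\le r,
\end{equation}
then $\Omega$ is ambiguous.
\end{prp}

\section{Comments on existing literature}\label{sec:lit}

For $r=2$, the minimal obstructions in the proof of Theorem \ref{thm:SLMF} are the irreducible hypertrees of Castravet \& Tevelev \cite{CT}. Their planar realizations give that case of the theorem over $\CC$. The proof below works for all $r$ and over $\RR$. The positive half of Theorem \ref{thm:minimal} is the standard argument behind the closure algorithm of \cite{KT}.

Theorem \ref{thm:block} is a relative of the theorem of Lov\'asz, Saks \& Schrijver on orthogonal representations in general position \cite{LSS}. When $H=\RR^m$, the independence statement inside the proof of Proposition \ref{prp:quotient} is a case of the known formula for intersections of spans of generic vectors \cite{BGM}. The doubling of the rank is familiar from the recovery of all low-rank matrices by general linear measurements \cite{Xu}. There it costs a constant factor, whereas in Theorem \ref{thm:random}(a) the cost is a power of $m$.

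Our upper bounds first recover most rows and then absorb the rest, following the plan of \cite{MNPS}. Counting sign patterns of polynomials to get bounds valid for all low-rank matrices goes back at least to Srebro, Alon \& Jaakkola \cite{SAJ}. To our knowledge the negative half of Theorem \ref{thm:minimal}, the jump at $2r$ and the exponent $r$ are new.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for \S\ref{sec:incidence}}

\myparagraph{Proof of Proposition \ref{prp:incidence}}
For $g\in\mathrm{GL}_{2r}(\RR)$ write $gz_i=(u_i,u_i')$ and $g^{-\top}h_j=(q_j,-q_j')$, with all parts in $\RR^r$. Each maximal minor of $U,U',Q,Q'$ is a non-zero rational function of $g$. So all four matrices are non-degenerate for generic $g$. The $(i,j)$ entry of $UQ^\top-U'Q'^\top$ is $z_i^\top h_j$. \qed

\myparagraph{Proof of Proposition \ref{prp:tangent}}
Take a non-zero functional on $\V^\perp\otimes\RR^r$ that kills the given vectors, and extend it to $\RR^m\otimes\RR^r$. This gives an $m\times r$ matrix $A$ with $p_{\omega_j}^\top Aq_j=0$ for all $j$, and $w^\top A\ne0$ for some $w\in\V^\perp$. Thus $\pi_{\omega_j}(Aq_j)\in\pi_{\omega_j}(\V)$, and there is a $b_j\in\RR^r$ such that $Aq_j+Ub_j$ vanishes on $\omega_j$. These vectors are not all zero, since $w^\top AQ^\top\neq0$. Apply Proposition \ref{prp:incidence} to $z_i=(a_i,u_i)$ and $h_j=(q_j,b_j)$, where $a_i$ is row $i$ of $A$. \qed

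\myparagraph{Proof of Proposition \ref{prp:quotient}}
Take a generic linear map $z:H\to\RR^{2r}$ and generic $y_j\in\RR^{2r}$. Put $z_i=z(e_i)$, and let $h_j$ be the orthogonal projection of $y_j$ onto $z(P_j)^\perp$. The $z_i$ span $\RR^{2r}$ and any $r$ of them are independent. By Proposition \ref{prp:incidence} it remains to prove that any $r$ of the $h_j$, say $h_1,\dots,h_r$, are independent.

The vector $h_j$ is a rational function of $(z,y_j)$, regular wherever $z$ is injective on $P_j$. So it suffices to exhibit one $z$, injective on $P_1,\dots,P_r$, and vectors $y_j$ that give independent $h_1,\dots,h_r$.

Let $z=(f_1,\dots,f_{2r})$, where $f_a$ is a generic functional vanishing on $P_a$ for $a\le r$, and a generic functional for $a>r$. For $j\le r$ let $y_j$ be the $j$th standard basis vector. Then $h_j=y_j$.

To see that $z$ is injective on $P_j$, apply Fact \ref{f:rado} to the $2r-1$ restrictions $f_a|_{P_j}$ with $a\ne j$. For $a\le r$ the restriction is generic in the annihilator of $P_j\cap P_a$. A set $S$ containing an index $a>r$ contributes at least $\dim P_j$ to the minimum. Any other $S$ contributes
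$$\dim P_j-\dim\bigcap_{a\in S\cup\{j\}}P_a+2r-1-\#S,$$
which is at least $\dim P_j$ by \eqref{eq:cap}. So the restrictions span the dual of $P_j$. \qed

\subsection{Proofs of Theorems \ref{thm:SLMF}--\ref{thm:block}}

\myparagraph{Proof of Theorem \ref{thm:SLMF}}
Let $T,T'$ be disjoint tight sets such that $I(T)$ and $I(T')$ share at least $r$ elements. By \eqref{eq:Hall} they share exactly $r$, and $T\cup T'$ is tight. So every sequence of gluings yields sets $I(T_a)$, where the $T_a$ are tight and partition $[k]$.

If $\V$ is non-degenerate and $\#(I\cap I')=r$, then $\W_I\cap\W_{I'}=0$. Counting dimensions gives $\W_I+\W_{I'}=\W_{I\cup I'}$. Hence for gluable $\Phi$ the $k$ vectors $p_{\varphi_j}$ span $\V^\perp$.

Now suppose that gluing stops at $I_1,\dots,I_t$ with $t\ge2$, and put $k_a=\#I_a-r$. For non-empty $S\subset[t]$ we have
\begin{equation}\label{eq:sparse}
\#\bigcup_{a\in S}I_a\ge r+\sum_{a\in S}k_a,
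\end{equation}
with equality for $S=[t]$. Choose a minimal $S$ with $\#S\ge2$ for which equality holds. Then $\#S\ge3$, since no further gluing is possible. It suffices to find a real non-degenerate $U$ for which $\sum_{a\in S}\W_{I_a}$ is not direct, because $k_a$ of the vectors $p_{\varphi_j}$ lie in $\W_{I_a}$ for each $a$. Rows outside $\bigcup_{a\in S}I_a$ can be added generically afterwards. So we may assume that $S=[t]$, that $t\ge3$, and that \eqref{eq:sparse} is strict for all proper subsets of size at least $2$.

Let $\U\subset\CC^{m\times r}$ be the Zariski open set where each $U_{I_a}$ has rank $r$ and $\sum_a\W_{I_a}$ is direct.

\emph{Step 1: a parametrization of $\U$.}
Consider $m\times k$ matrices $B=[B_1\cdots B_t]$, where $B_a$ has $k_a$ columns supported in $I_a$. Let $M_a(B)$ be the determinant left after deleting the rows $I_a$ and the columns of $B_a$. If $U\in\U$ and each $B_a$ is a basis of $\W_{I_a}$, then directness gives $M_a(B)\ne0$ for all $a$.

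If two of the $M_a(B)$ are non-zero, then $B$ has rank $k$. Indeed, $M_a\ne0$ confines any relation among the columns to $B_a$, and $M_b\neq0$ shows that $B_a$ has independent columns. If all of them are non-zero, then a vector in the column space of $B$ that is supported in $I_a$ lies in the span of $B_a$. In that case any basis $U$ of $\ker B^\top$ lies in $\U$, and $B_a$ is a basis of $\W_{I_a}$.

Each $M_a$ is irreducible. To see this, take a proper non-empty set of $c$ columns of its matrix, drawn from the $B_b$ with $b\in S'$. They have variables in $\#(\bigcup_{b\in S'}I_b\setminus I_a)$ rows. By \eqref{eq:sparse} for $S'\cup\{a\}$, this number is at least $\sum_{b\in S'}k_b\ge c$. The first inequality is strict unless $S'\cup\{a\}=[t]$, in which case the second is strict. So Fact \ref{f:frob} applies. Note that $M_a$ has degree zero in the columns of $B_a$ and degree one in every other column.

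\emph{Step 2: $\U$ meets each hypersurface $\det U_\psi=0$, where $\#\psi=r$.}
Let $D_\psi(B)$ be the minor of $B$ on the rows outside $\psi$. For $B$ of rank $k$ and $U$ a basis of $\ker B^\top$, we have $\det U_\psi=0$ if and only if $D_\psi(B)=0$. If the claim failed, then by Step 1 and the Nullstellensatz $D_\psi$ would be a non-zero constant times a product of $M_a$'s. But $D_\psi$ has degree one in every column. A product of at most one $M_a$ has degree zero in some column. A product of two or more has degree at least two in some column, because $t\ge3$.

\emph{Step 3: the real points of $\U$ form a disconnected set.}
For real $U\in\U$, choose real bases $B_a$ of $\W_{I_a}$ and put
$$\sigma(U)=\sgn\Big(\det[U\ B]^{\,t+1}\prod_{a\in[t]}M_a(B)\Big)\in\{\pm1\}.$$
Replacing $B_a$ by $B_ag$ multiplies the product by $(\det g)^{2t}$. So $\sigma$ is well defined and locally constant.

By Lemma \ref{lem:real} there is a real line $s\mapsto B^s$ along which $M_1$ has a simple zero at $s=0$, while $M_2,\dots,M_t$ are non-zero at $s=0$. Since $t\ge3$, the matrix $B^0$ has rank $k$. So near $s=0$ we may choose a basis $U^s$ of $\ker (B^s)^\top$ continuously, and $\det[U^s\ B^s]$ has constant sign. For small $s\ne0$ we have $U^s\in\U$ and $\sigma(U^s)=-\sigma(U^{-s})$.

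\emph{Conclusion.}
Suppose that every real non-degenerate $U$ lies in $\U$. Then the real points outside $\U$ lie in the sets $\{\det U_\psi=0\}\setminus\U$. These have codimension at least $2$, by Step 2 and the irreducibility of the determinant. Removing an algebraic set of codimension at least $2$ leaves $\RR^{m\times r}$ connected, contrary to Step 3. \qed

For Theorem \ref{thm:minimal} we need a lemma on matroids. Given a partition of a set into groups, a \emph{transversal} is a subset with one element from each group.

\begin{lem}\label{lem:flag}
Let a matroid with rank function $\rho$ have its ground set partitioned into $k$ groups of size $r$. Suppose that every transversal is a basis, and that every partition of the ground set into $r$ bases consists of transversals. Then the groups can be ordered $S_1,\dots,S_k$ so that $\rho(S_1\cup\dots\cup S_t)=t$ for all $t$.
\end{lem}
\begin{proof}
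Contracting a group of rank one preserves the hypotheses, so it suffices to find such a group.

Every set $Y$ satisfies $\#Y\le r\rho(Y)$, with equality for the ground set. Let $Z$ be a minimal non-empty set with equality. In any partition into $r$ bases, each basis meets $Z$ in exactly $\rho(Z)$ elements. Two elements of a group can be swapped between two transversals of such a partition. Hence $Z$ is a union of groups.

Suppose that a group in $Z$ contains an independent pair $J$. We claim that every $Y\subset Z\setminus J$ satisfies
$$\#Y\le(r-1)\rho(Y)+\rho(Y\cup J)-2.$$
This is clear for $Y=\emptyset$. If $\rho(Y\cup J)=\rho(Y)$, it follows from $\#Y+2\le r\rho(Y\cup J)$. Otherwise it follows from $\#Y\le r\rho(Y)-1$, which holds by the minimality of $Z$.

Apply Fact \ref{f:union} on $Z\setminus J$ to the contraction by $J$ and to $r-1$ copies of the restriction. It follows that $Z$ splits into $r$ independent sets, one of which contains $J$. By counting, each is a basis of $Z$. Appending disjoint transversals of the other groups gives a partition into $r$ bases, one of which contains $J$. This is a contradiction, so every group in $Z$ has rank one.
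\end{proof}

\myparagraph{Proof of Theorem \ref{thm:minimal}}
Let $X$ be non-degenerate and let $X'$ have rank at most $r$. If they agree at all but one position of an $(r+1)\times(r+1)$ submatrix, they agree at the last one, because both determinants vanish and the cofactor is non-zero. So completability by minors implies universality.

Conversely, suppose that $\Omega$ is not ambiguous. Write $\varphi_j=\omega_j$, and let $\bar p_j(U)$ consist of the last $k$ coordinates of $p_{\varphi_j}(U)$. For non-degenerate $\V$ these coordinates identify $\V^\perp$ with $\RR^k$. By Proposition \ref{prp:tangent} the $rk\times rk$ determinant
$$D(U,Q)=\det\big(\bar p_j(U)\otimes q_j\big)_{j\in[n]}$$
is non-zero for all real non-degenerate $U,Q$.

\emph{Step 1: factoring $D$.}
Fix a real $U^0$ with algebraically independent entries. The polynomial $D(U^0,Q)$ is linear in each $q_j$. So its irreducible factors over $\RR$ are multilinear in disjoint groups of the $q_j$. By Lemma \ref{lem:real} each factor divides the product of the maximal minors of $Q$, and so it is a multiple of one of them. Hence $D(U^0,Q)$ is a non-zero multiple of $\prod_t\det Q_{S_t}$, for a partition of $[n]$ into $k$ groups $S_t$ of size $r$.

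For a $k$-set $T$ put $[T]_U=\det(\bar p_j(U))_{j\in T}$. Given a partition of $[n]$ into $k$-sets $T_1,\dots,T_r$, let $q_j$ be the $\nu$th standard basis vector for $j\in T_\nu$. Then $D(U,Q)=\pm\prod_\nu[T_\nu]_U$. On the other hand, $\prod_t\det Q_{S_t}$ equals $\pm1$ if all $T_\nu$ are transversals and $0$ otherwise.

So the matroid of the $\bar p_j(U^0)$ satisfies the hypotheses of Lemma \ref{lem:flag}, and we order the groups accordingly. Moreover, for each partition into transversals,
$$D(U,Q)=\pm\prod_{\nu\in[r]}[T_\nu]_U\prod_{t\in[k]}\det Q_{S_t}$$
holds at $U^0$ for all $Q$. Both sides have integer coefficients, so it holds for all $U$.

Therefore $[T]_U\neq0$ for every transversal $T$ and every real non-degenerate $U$. By Lemma \ref{lem:Hall}, $T$ indexes an SLMF. A tight subset $T'\subset T$ indexes an SLMF on the rows $I(T')$. Any non-degenerate matrix on those rows extends to one on $[m]$, so Theorem \ref{thm:SLMF} gives:
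\begin{equation}\label{eq:glue}
\text{tight subsets of transversals are gluable.}
\end{equation}

\emph{Step 2: filling the matrix.}
Fill by minors for as long as possible. Call a set of rows \emph{covered} if some $r$ columns are filled on all of it. A column that is filled on $r$ rows of a covered set is filled on the whole set. In particular, gluing two covered sets gives a covered set. By induction on the gluings:
\begin{enumerate}
\item[(i)] the union of a gluable family of covered sets is covered;
\item[(ii)] if $\varphi_j$ and some covered sets form a gluable family, then column $j$ is filled on its union.
\end{enumerate}

We prove by induction on $t$ that $\varphi_j$ is covered for all $j\in S_t$. Let $T$ be a transversal of $S_1,\dots,S_{t-1}$, and let $j'\in S_t\setminus\{j\}$. The set $T\cup\{j,j'\}$ has $t+1$ elements and rank $t$. By Lemma \ref{lem:Hall} it has a non-empty subset $Y$ with $\#I(Y)<\#Y+r$. Subsets of transversals obey \eqref{eq:Hall}. Hence $Y$ contains $j$ and $j'$, the set $Y\setminus\{j\}$ is tight, and
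$$I(Y\setminus\{j\})=I(Y)\supset\varphi_j.$$
By \eqref{eq:glue} and (ii), column $j'$ is filled on $\varphi_j$. So all $r$ columns of $S_t$ are filled on $\varphi_j$, as required.

A full transversal is gluable, so $[m]$ is covered by (i). Every column is therefore filled.

Finally, take $r$ copies of $\Phi$. All its sets are covered, so (i) applies if $\Phi$ is gluable. If it is not, Theorem \ref{thm:SLMF} and Proposition \ref{prp:tangent} give ambiguity. \qed

\myparagraph{Proof of Theorem \ref{thm:block}}
Apply Proposition \ref{prp:quotient} to the standard basis of $H=\RR^m$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:random}}

Let $n=o(m^r)$. Deleting entries preserves ambiguity, so after adding random entries to each column we may assume $\ell=2r-1$. The idea is to impose one linear relation on the points for each violation of the hypothesis of Theorem \ref{thm:block}, and to show that these relations create no new violations.

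\emph{Step 1: the structure of the pattern.}
A sub-pattern with $a$ rows, $b$ columns and $e$ entries is given the \emph{weight} $w=a+rb-e$. Its expected number of copies is at most
$$m^an^b(\ell/m)^e=O\big(m^w(n/m^r)^b\big).$$
Empty rows only increase the weight, and without them there are boundedly many shapes for each $b$. So w.h.p.
\begin{equation}\label{eq:weight}
\text{every sub-pattern with }1\le b\le4r+2\text{ has }w\ge1.
\end{equation}
We assume \eqref{eq:weight} from now on.

A \emph{block} is a fully observed submatrix with $s$ columns and $2r+1-s$ rows, where $2\le s\le r$. Its weight is $1+(s-2)(s-r)$. So only $s=2$ and $s=r$ occur, and every block has weight $1$ and at least $r+1$ rows. Three further consequences of \eqref{eq:weight} are:
\begin{enumerate}
\item[(B1)] a column outside a block is observed in at most $r$ of its rows;
\item[(B2)] a row outside a block is observed in at most one of its columns;
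\item[(B3)] distinct blocks have no common column.
\end{enumerate}
A failure of (B1) or (B2) gives a sub-pattern of weight $0$. Two blocks with exactly one common column have a union of weight $2-r\le0$. Two blocks with more common columns have the same rows by (B2), and then the same columns by (B1).

Join each block to its rows. W.h.p.\ the resulting bipartite graph is a forest. Indeed, with $a=2r+1-s$, the expected number of cycles through $L$ column-disjoint blocks is at most
$$\Big(m\sum_{s\in\{2,r\}}m^{a-2}n^s(\ell/m)^{as}\Big)^L=\big(O(n^2/m^{2r})\big)^L,$$
and the sum over $L\ge2$ is $o(1)$.

\emph{Step 2: the space $H$.}
For each block $\beta$ choose a set $A_\beta$ of $r+1$ of its rows, with indicator vector $c_\beta\in\RR^m$. Call the linear combinations of the $c_\beta$ \emph{relations}. Let $H$ be the quotient of $\RR^m$ by the relations, and let $e_i$ be the images of the standard basis vectors.

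Suppose that $t\ge1$ of the sets $A_\beta$ cover $y$ rows. The forest property gives $y\ge rt+1$. The number of \emph{private} rows, those in exactly one of the $t$ sets, is at least
\begin{equation}\label{eq:private}
2y-(r+1)t\ge(r-1)t+2.
\end{equation}
A relation that involves exactly these $t$ blocks is non-zero on each private row. So any $r$ of the $e_i$ are independent. There are fewer than $m/r$ blocks, so $\dim H\ge 2r$ for large $m$.

By \eqref{eq:private}, a relation that involves two or more blocks has at least $2r>\ell$ non-zero entries. Together with (B1) and (B3), this describes the relations supported in $\omega_j$. They are the multiples of $c_\beta$ if column $j$ belongs to the block $\beta$, and only zero if $j$ belongs to no block.

\emph{Step 3: two columns.}
We claim that for $j\ne j'$, either $\dim(P_j\cap P_{j'})\le r$ or
\begin{equation}\label{eq:pair}
P_j\cap P_{j'}=\spn(e_i:i\in\omega_j\cap\omega_{j'}).
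\end{equation}
Let $N$ be the space of relations that are supported in $\omega_j\cup\omega_{j'}$ and involve no block containing column $j$ or $j'$. Put $g=\#(\omega_j\cap\omega_{j'})$.

An element of $P_j\cap P_{j'}$ has representatives $x$ and $x'$ supported in $\omega_j$ and $\omega_{j'}$. We can adjust them by the $c_\beta$ of the blocks containing $j$ and $j'$, so that $x-x'\in N$. Thus \eqref{eq:pair} holds if $N=0$, and in general $\dim(P_j\cap P_{j'})\le g+\dim N$.

Suppose that $N\neq0$, and let a generic element of $N$ involve $t$ blocks. Then $\dim N\le t$. The private rows of their sets $A_\beta$ lie in $\omega_j\cup\omega_{j'}$, so $t\le4$ by \eqref{eq:private}.

The union of these blocks has weight at most $t-((r+1)t-y)=y-rt$. The two columns, with all their entries, have weight $2r-g$. These two sub-patterns share no column, and they share at least $2y-(r+1)t$ rows. By \eqref{eq:weight},
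$$1\le 2r-g+t-y\le 2r-1-g-(r-1)t.$$
So either $t=1$ and $g\le r-1$, or $t=2$ and $g=0$. In both cases $g+\dim N\le r$, which proves the claim.

\emph{Step 4: verifying \eqref{eq:cap}.}
The case $\#T=1$ holds because $\ell=2r-1$. Suppose that $2\le s=\#T\le r$ and that $P=\bigcap_{j\in T}P_j$ has dimension at least $2r+1-s\ge r+1$. Then every pair in $T$ satisfies \eqref{eq:pair} and shares at least $r+1$ rows. Put $I=\bigcap_{j\in T}\omega_j$.

Suppose that some $j\in T$ is in no block. Then the $e_i$ with $i\in\omega_j$ are independent. Intersecting the spaces \eqref{eq:pair} inside $P_j$ gives $\dim P=\#I$. So $T$ is the column set of a block, a contradiction.

Suppose that $j,j'\in T$ lie in different blocks. Extend these blocks by the remaining entries of column $j$ and column $j'$, respectively. Each extension has weight $1$. They share no column and at least $r+1$ rows, so their union violates \eqref{eq:weight}.

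Hence all columns of $T$ lie in one block $\beta$. Then $A_\beta\subset I$, and $c_\beta$ spans the relations supported in each $\omega_j$ with $j\in T$. Intersecting as before gives $\dim P=\#I-1$, so $\#I\ge2r+2-s$. Now $T$ and $2r+1-s$ rows of $I$ form a block, and a further row of $I$ violates (B2).

So \eqref{eq:cap} holds, and $\Omega_n$ is ambiguous by Proposition \ref{prp:quotient}. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:random}}

Let $X=UQ^\top$ be non-degenerate, and let $X'=U'Q'^\top$ be a completion of rank at most $r$. Here $U'$ has $r$ columns, chosen to span the column space $\V'$ of $X'$. We say that $\V'$ \emph{matches} $\V$ on $I$ if $\pi_I(\V)\subset\pi_I(\V')$. For $\#I\ge r$ the two projections are then equal, by dimension.

Put $\delta=1/(4\ell)$. Call a pattern \emph{absorbing} if every non-empty $R\subset[m]$ with $\#R\le\delta m$ contains a row $i$ such that $\omega_j\cap R=\{i\}$ for at least $r$ columns $j$. Appending columns preserves this property.

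\begin{lem}\label{lem:spread}
Let $m$ be large. If the pattern is absorbing and $\V'$ matches $\V$ on at least $(1-\delta)m$ rows, then $X'=X$.
\end{lem}
\begin{proof}
Suppose that the spaces match on $I\neq[m]$, where $\#I\ge(1-\delta)m$. Take $i$ and $r$ columns as in the definition, for $R=[m]\setminus I$. Each of these columns is observed on at least $r$ rows of $I$. Since $\pi_I(\V)=\pi_I(\V')$ is non-degenerate, $X$ and $X'$ agree in these columns on all of $I$, and hence on $I\cup\{i\}$. The $r$ columns of $X$ span $\V$, so the spaces match on $I\cup\{i\}$. Eventually $\V'=\V$. Each column is then determined by $r$ of its entries.
\end{proof}

\begin{lem}\label{lem:absorb}
W.h.p.\ $\tau=(1+o(1))(m\log m)/\ell$ and $\Omega_\tau$ is absorbing.
\end{lem}
\begin{proof}
Put $\gamma=\log\log\log m$ and
$$n_\pm=\big\lfloor\tfrac m\ell(\log m+(r-1)\log\log m\pm\gamma)\big\rfloor.$$
The number of rows of $\Omega_{n_\pm}$ with fewer than $r$ entries has mean $(1+o(1))e^{\mp\gamma}/(r-1)!$. The row counts are negatively associated \cite{JP}, so the variance is at most the mean. Hence $n_-\le\tau\le n_+$ w.h.p.

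Let $\#R=s\le\delta m$, and put $\lambda=\ell n_-/m$. A column meets $R$ exactly once with probability between $(\ell s/m)(1-\ell s/m)$ and $\ell s/m$. If $R$ violates the definition at time $\tau\ge n_-$, then at most $(r-1)s$ of the first $n_-$ columns meet it exactly once. A binomial variable of mean $\mu$ is at most $a\le\mu$ with probability at most $e^{-\mu}(e\mu/a)^a$. So the last event has probability at most
\begin{equation}\label{eq:tail}
\big(e^{-\lambda(1-\ell s/m)}(e\lambda)^{r-1}\big)^s.
\end{equation}

For $s\ge\sqrt m$, the bound \eqref{eq:tail} is at most $m^{(-3/4+o(1))s}$. There are at most $(e\sqrt m)^s$ sets $R$, so these sizes contribute $o(1)$.

For $s<\sqrt m$, the bound is at most $(C_1e^\gamma/m)^s$ for a constant $C_1$, even if one column is disregarded. At time $\tau$ every row has $r$ entries. So a violating $R$ is met at least twice by one of the first $n_+$ columns. A given column does this with probability at most $(\ell s/m)^2$, independently of the others. The total contribution is at most
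$$\sum_{s\ge1}\frac{m^s}{s!}\,n_+\Big(\frac{\ell s}m\Big)^2\Big(\frac{C_1e^\gamma}{m}\Big)^s=\frac{(\log m)^{O(1)}}m=o(1).$$
\end{proof}

It remains to show that w.h.p., for all $X$ and $X'$ simultaneously, the spaces match on $(1-\delta)m$ rows.

\myparagraph{Proof of Theorem \ref{thm:random}(b)}
Put $z_i=(u_i,u_i')\in\CC^{2r}$ and $\varepsilon=(\delta/2r)^{2r}$. For $\theta=(U,U',c)$ with $c\in\CC^r$, let $S_\theta$ consist of the $\ell$-sets $\omega$ such that
$$(c,0)\in\spn(z_i:i\in\omega).$$
Membership is decided by the minors of an $(\ell+1)\times2r$ matrix, and $\theta$ has $2rm+r$ coordinates. Since $\tau/m\to\infty$ w.h.p., we may apply Fact \ref{f:net} to $r$ disjoint batches of $O(m)$ columns. So w.h.p.\ every $S_\theta$ of density at least $\varepsilon$ contains $\omega_j$ for at least $r$ indices $j\le\tau$.

If $\omega_j\in S_\theta$, then $c^\top q_j=0$, because $(q_j,-q_j')$ is orthogonal to $z_i$ for all $i\in\omega_j$. Any $r$ of the $q_j$ are independent. Therefore $S_\theta$ has density less than $\varepsilon$ whenever $c\ne0$.

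Start with $L=\CC^{2r}$. As long as some proper subspace of $L$ contains all but fewer than $\delta m/2r$ of the rows $z_i\in L$, replace $L$ by that subspace. This happens at most $2r$ times. So at the end, $I=\{i:z_i\in L\}$ has at least $(1-\delta)m$ elements.

Reveal the elements of a random $\omega$ one at a time. While the revealed $z_i$ span a proper subspace of $L$, the next one lies in $L$ and outside that subspace with probability at least $\delta/2r$. Since $\ell\ge2r\ge\dim L$, the span of the $z_i$ with $i\in\omega$ contains $L$ with probability at least $\varepsilon$.

So $L$ contains no vector $(c,0)$ with $c\ne0$. On $L$ the first component is thus a linear function of the second. That is, $U_I=U_I'G$ for some $r\times r$ matrix $G$, and the spaces match on $I$. Lemmas \ref{lem:spread} and \ref{lem:absorb} finish the proof. \qed

\myparagraph{Proof of the upper bound in Theorem \ref{thm:random}(a)}
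After discarding random entries we may assume $\ell=r+1$. By Lemma \ref{lem:absorb} the pattern is absorbing w.h.p.

Call $\varphi$ \emph{heavy} if it is the support of at least $r$ of the first $n_0=\lceil Cm^r\rceil$ columns. The expected number of heavy sets is
$$(1+o(1))\,\frac{n_0^r}{r!}\binom m{r+1}^{1-r}\ge C^rm$$
for large $m$. By negative association \cite{JP} the variance is at most the mean, so w.h.p.\ there are at least $C^rm/2$ heavy sets. Given their number, they form a uniformly random family. They can therefore be coupled to contain $\lfloor C^rm/2\rfloor$ independent uniform samples.

For $\theta=(U,U')$ let $S_\theta$ consist of the $(r+1)$-sets $\varphi$ with $\operatorname{rank}[U\ U']_\varphi>\operatorname{rank}U'_\varphi$. These are the sets on which the spaces do not match. A heavy set is not in $S_\theta$, since its $r$ observed columns span $\pi_\varphi(\V)$ and lie in $\pi_\varphi(\V')$. For large $C$, Fact \ref{f:net} shows that w.h.p.\ $S_\theta$ has density less than $\delta$ for all $X$ and $X'$.

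By averaging, there is an $r$-set $\psi$ such that the spaces match on $\psi\cup\{i\}$ for all but at most $\delta m$ of the rows $i\notin\psi$. For each such $i$ we have $U_{\psi\cup\{i\}}=U'_{\psi\cup\{i\}}G_i$ for some $G_i$. As $U_\psi$ is invertible, so is $U'_\psi$, and $G_i=(U_\psi')^{-1}U_\psi$ does not depend on $i$. So the spaces match on at least $(1-\delta)m$ rows, and Lemma \ref{lem:spread} applies. \qed

\myparagraph{Proof of Remark \ref{rem:generic}}
Again we may assume $\ell=r+1$. W.h.p.\ a batch of $\lceil m\log m\rceil$ columns is absorbing and meets every $S_\theta$ of the last proof that has density at least $\delta$.

Fix a non-degenerate $\V$, and suppose that some $x\notin\V$ is orthogonal to all the $p_{\omega_j}$ of the batch. Adding a small multiple of $x$ to a basis vector of $\V$ gives a $\V'\ne\V$ that matches $\V$ on every $\omega_j$. As above, the two spaces match on a set $I$ of at least $(1-\delta)m$ rows. Matches on two sets with $r$ common rows give a match on their union, by the argument with $G_i$. So the absorbing property gives $\V'=\V$, a contradiction.

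Hence the $p_{\omega_j}$ span $\V^\perp$, and by Lemma \ref{lem:Hall} the batch contains an SLMF. Now take $r+1$ batches. \qed

\end{document}
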